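# A Square Law for $\ell_{1,2}$ Minimization, and How Soft Recovery Can Beat Every Small Semidefinite Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k\times n$ matrices of rank $r$ with $s$ non-zero columns from $m$ Gaussian measurements. Suppose that these columns have comparable norms, that $n\gg s$, $m\ge k$ and $s\sqrt{k\log n}\ll m\ll sk$. We prove that the $\ell_{1,2}$-minimizer is then almost orthogonal to the ground truth. Nevertheless, its column norms are approximately proportional to the *squares* of the true ones, and its $2s$ largest columns cover the support. In this range, Flinth's two-stage heuristic NAST therefore recovers the matrix exactly once $m\gtrsim r(k+s)$.

We then show that a single small semidefinite program cannot always match this. For $n\ge s^2$ and a natural random ground truth, every fixed regularizer with a semidefinite representation of size $D$ needs $m\gtrsim s\sqrt{rk}/\log^7(2Dkn)$, even for approximate recovery. An explicit norm attains this bound up to logarithms when $s\ge\sqrt{rk}$. For $s=k$, $n=k^2$ and $r\approx\sqrt{k\log k}$, NAST needs only a constant multiple of the number of degrees of freedom, whereas every polynomial-size semidefinite regularizer needs $k^{1/4-o(1)}$ times more.

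## 1 Introduction

### 1.1 Column-Sparse, Low-Rank Matrices

Let $Z_0\in\mathbb R^{k,n}$ have rank $r$ and $s$ non-zero columns. Such matrices arise when sparse blind deconvolution and demixing problems are lifted to linear ones. We observe $b=\mathcal A(Z_0)\in\mathbb R^m$, where $\mathcal A$ is Gaussian. The convex approach is to fix a regularizer $f$ and solve
$$\min f(Z)\quad\text{subject to}\quad \mathcal A(Z)=b. \tag{$\mathcal P_f$}$$
We write $\mathcal P_{1,2}$ when $f=\|\cdot\|_{1,2}$ is the sum of the Euclidean column norms.

The matrix has $r(k+s-r)$ degrees of freedom. However, exact recovery through $\mathcal P_{1,2}$ takes about $sk$ measurements, and through the nuclear norm about $r(k+n)$. Combining the two norms does not improve on the order of the better one [14, 21]. This is the *single-structure bottleneck*.

### 1.2 Soft Recovery and the Bottleneck

Flinth [10] observed that the solution of $\mathcal P_{1,2}$ can reveal the support of $Z_0$ before it equals $Z_0$. This is one aspect of what he called *soft recovery*. His algorithm NAST solves $\mathcal P_{1,2}$, keeps the largest columns, and minimizes the nuclear norm over matrices supported on them. The sufficient conditions in [10] scale numerically like $sk$, and NAST is supported there by experiments only.

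We ask whether soft recovery overcomes the bottleneck, and whether a better regularizer would achieve as much. Call $Z_0$ *balanced* if its non-zero columns have norms within a constant factor of each other.

- **A square law (Theorem 3.1).** Let $Z_0$ be balanced with $\|Z_0\|_F=1$, and let $n\gg s$, $m\ge k$ and $s\sqrt{k\log n}\ll m\ll sk$. The shares of the $\ell_{1,2}$-norm which the minimizer assigns to the columns are close to $\frac12\|Z_0(i)\|_2^2$. This holds in $\ell_2$, and as a lower bound for each individual column.
- **A guarantee for NAST (Theorem 3.4).** Under the same assumptions, NAST with $2s$ retained columns is exact if also $m\gtrsim r(k+s)$.
- **The limit of single programs (Theorems 3.5 and 3.9).** Let $n\ge s^2$ and $s\ge\sqrt{rk}$. For the random signal of Section 3.2, the best semidefinite regularizer of polynomial size needs $s\sqrt{rk}$ measurements, up to logarithms.

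For $s=k$, $n=k^2$ and $r=\lceil\sqrt{k\log k}\rceil$, these results give the following picture for that signal.

| Method | Measurements, up to logarithms |
|---|---|
| Weighted sum of $\ell_{1,2}$- and nuclear norm [21] | $k^2$ |
| Best semidefinite regularizer of polynomial size | $k^{7/4}$ |
| NAST | $k^{3/2}$ |
| Number of degrees of freedom | $k^{3/2}$ |

The lower bound concerns programs $\mathcal P_f$ in which $f$ is fixed before the data are seen and the minimizer itself is the estimate. NAST escapes it because its first stage only has to deliver the support.

### 1.3 Related Work

Soft certificates for general atomic norms are developed in [11]. Several non-convex methods reach nearly optimal sample sizes for column-sparse, low-rank matrices, given a good starting point or a few dominant columns [8, 16, 17]. The norms of [19, 23] overcome the bottleneck for related models, but no polynomial-time method for evaluating them is known. The main ingredient of our tractable norm was proposed for dictionary learning by Bach, Mairal and Ponce [1].

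The scale $s\sqrt{k\log n}$ is familiar from estimators which threshold $\chi^2$-statistics [13, 22]. Thresholding the columns of $\mathcal A^*b$ would also find the support at this scale. Theorem 3.1 shows that plain $\ell_{1,2}$-minimization does so, and describes its solution. The proof uses Gordon's inequality [25] and a leave-one-out argument in the spirit of [9].

Our lower bound builds on factorizations of semidefinite lifts [3, 12] and on the idea of Lee, Raghavendra and Steurer [18] to approximate the factors by squares of low degree. Exponential lower bounds for combinatorial problems were obtained recently in [15, 27]. In particular, [27] approximates noisy positive semidefinite functions on the cube by positive semidefinite polynomials. Our Lemma A.1 is a Gaussian statement of this kind. Average-case bounds for linear programs and for small semidefinite blocks appear in [4, 24]. Hiding a signal from low-degree polynomials through a change of covariance follows [2, 7].

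### 1.4 Outline

Section 2 collects notation and tools. Section 3 states and proves the main results. One proposition on semidefinite lifts is proved in the Appendix.

## 2 Preliminaries

The $i$-th column of $Z$ is $Z(i)$, and $Z_S$ is $Z$ with the columns outside $S$ set to zero. We write $Z_0(i)=z_ih_i$ with $z_i\ge0$ and $\|h_i\|=1$. Unlabelled norms are Euclidean for vectors and operator norms for matrices. "Gaussian" means that the entries are independent standard normal variables. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

For a compact set $K$, put $\phi_K(x)=\max_{y\in K}\langle x,y\rangle$ and $w(K)=\mathbb E\phi_K(G)$, with $G$ Gaussian. Besides standard Gaussian and $\chi^2$ concentration, we use four facts.

**(F1)** [6] For an $N\times M$ Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt N+\sqrt M+t$ and $\sigma_{\min}\ge\sqrt N-\sqrt M-t$ fails with probability at most $e^{-t^2/2}$.

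**(F2)** (Gordon's inequality, see [25].) Let $\mathcal G$ be a Gaussian map, $\Pi$ an orthogonal projection, $\mathcal W$ compact, $\psi$ continuous and $t>0$. With independent Gaussians $G$ and $g$ in the domain and codomain of $\mathcal G$,
$$\mathbb P\big(\exists W\in\mathcal W:\ \mathcal G\Pi W=0,\ \psi(W)>x\big)\le2\,\mathbb P\Big(\max_{W\in\mathcal W}\big[\psi(W)+t\langle G,\Pi W\rangle-t\|g\|\|\Pi W\|_F\big]\ge x\Big).$$

**(F3)** [5] Let $f$ be a norm, $Z_0\neq0$ and $\omega=\mathbb E\operatorname{dist}(G,\operatorname{cone}\partial f(Z_0))$. If $m\ge4\omega^2+1$, then $Z_0$ is the unique solution of $\mathcal P_f$ with probability at least $1-e^{-(m-1)/8}$. For the nuclear norm on $\mathbb R^{k,l}$ and rank at most $r$, one has $\omega^2\le3r(k+l)$.

**(F4)** (Two-sided Chevet inequality [26, Section 11.2].) If $K$ lies in the centered ball of radius $2$, then $\mathbb E\sup_{\|p\|=1}|\phi_K(\mathcal A^*p)-w(K)|\le C\sqrt m$.

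### 2.1 Duality for $\mathcal P_{1,2}$

Let $\|Z_0\|_F=1$, and let $\Pi$ be the projection onto $Z_0^\perp$. The vector $b$ is independent of $\mathcal A\Pi$. We may therefore rotate $\mathbb R^m$ so that $b=\|b\|e_1$. The first row of $\mathcal A$ becomes
$$Y=G+\lambda Z_0,\qquad \lambda=\|b\|-\langle G,Z_0\rangle,$$
with $G$ Gaussian. The other rows form $\mathcal B=\mathcal G\Pi$, where $\mathcal G$ is a Gaussian map into $\mathbb R^{m-1}$, independent of $Y$.

If $\widehat Z$ solves $\mathcal P_{1,2}$, then $W=\widehat Z/\|\widehat Z\|_{1,2}$ solves
$$\nu=\max\{\langle Y,W\rangle:\ \|W\|_{1,2}\le1,\ \mathcal BW=0\}.\tag{1}$$
Put $B_jh=\mathcal B(he_j^*)$ and $V_j(p)=Y(j)+B_j^*p$. By duality, $\nu=\min_p\max_j\|V_j(p)\|$.

**Lemma 2.1.** *Let $\nu>0$, let $W$ and $\hat p$ be primal and dual optimal, and put $\gamma_j=\|W(j)\|$. Then $\sum_j\gamma_j=1$, and for every $p$,*
$$\sum_j\gamma_j\big(\|V_j(p)\|^2-\nu^2\big)=\sum_j\gamma_j\|B_j^*(p-\hat p)\|^2 .$$

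*Proof.* We have $\nu=\sum_j\langle V_j(\hat p),W(j)\rangle\le\nu\sum_j\gamma_j\le\nu$. Hence $\sum_j\gamma_j=1$ and $W(j)=\gamma_jV_j(\hat p)/\nu$, with $\|V_j(\hat p)\|=\nu$ whenever $\gamma_j>0$. Expand $\|V_j(\hat p)+B_j^*(p-\hat p)\|^2$. The weighted cross terms sum to $2\nu\langle\mathcal BW,p-\hat p\rangle=0$. ∎

### 2.2 Semidefinite Regularizers

A convex set has *size at most $D$* if it is an affine image of $\{v\in\mathbb R^N:M(v)\succeq0\}$. Here $N$ is arbitrary and $M$ is an affine map into the symmetric $D\times D$ matrices. Affine sections do not increase the size, and the size of an intersection is at most the sum of the sizes. A Euclidean ball in $\mathbb R^d$ has size at most $d+1$.

A *regularizer of size at most $D$* is a closed proper convex function whose epigraph has size at most $D$. It need not be a norm or have any symmetry. We denote by $Z_f$ the solution of $\mathcal P_f$ of least Frobenius norm. If $\mathcal P_f$ has no solution of finite value, recovery counts as failed.

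## 3 Main Results

The first theorem assumes neither exact sparsity nor low rank.

**Theorem 3.1.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $\|Z_0\|_F=1$, $a_i=\|Z_0(i)\|^2$ and $\mu=\max_ia_i$. Let $\mathcal A$ be Gaussian, and suppose that*
$$n\mu\ge C_\epsilon,\qquad m\ge k,\qquad C_\epsilon\sqrt{k\log n}\le m\mu\le k/C_\epsilon .$$
*With probability at least $1-\epsilon$, every solution $\widehat Z$ of $\mathcal P_{1,2}$ satisfies the following, where $\gamma_i=\|\widehat Z(i)\|/\|\widehat Z\|_{1,2}$:*

1. *$\gamma_i\ge a_i/2-\epsilon\mu$ for every $i$;*
2. *$\|\gamma-a/2\|^2\le\epsilon\mu$;*
3. *$|\langle\widehat Z,Z_0\rangle|\le\epsilon\sqrt\mu\,\|\widehat Z\|_{1,2}$.*

Put $\theta=m\mu$ and $L=\log n$. It suffices to consider an arbitrary sequence of instances with
$$n\mu\to\infty,\qquad m\ge k,\qquad\sqrt{kL}=o(\theta),\qquad\theta=o(k).$$
Then $\mu\to0$ and $L=o(\theta)$. Until the end of the proof, estimates hold with probability tending to one, uniformly in the column indices.

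**Lemma 3.2.** *Simultaneously for all probability vectors $\gamma$ with $\|\gamma\|\le2\sqrt\mu$ and all $p$,*
$$\sum_j\gamma_j\|B_j^*p\|^2\ge(1-o(1))\,k\|p\|^2.$$

*Proof.* Let $t=\lceil\sqrt{m/(k\mu)}\rceil$, so that $m=o(tk)$ and $t\mu\to0$. For $|T|=t$, the map $\mathcal B$ is Gaussian on the space of matrices which are supported on $T$ and orthogonal to $Z_0$. By (F1) and a union bound over $T$,
$$\sum_{j\in T}\|B_j^*p\|^2\ge\big(\sqrt{tk-1}-\sqrt m-2\sqrt{tL}\big)^2\|p\|^2=(1-o(1))\,tk\|p\|^2$$
for all such $T$ and all $p$. Given $p$, let $T$ index the $t$ smallest values of $\|B_j^*p\|$. Every $j\notin T$ then has $\|B_j^*p\|^2\ge(1-o(1))k\|p\|^2$. Finally, $\sum_{j\in T}\gamma_j\le2\sqrt{t\mu}=o(1)$. ∎

*Proof of Theorem 3.1.* Put $\sigma=m\|a\|^2/4\le\theta/4$. Since $\lambda^2=(1+o(1))m$, Gaussian tail bounds give
$$\|Y(j)\|^2=k+ma_j+o(\theta),\qquad\langle Y(j),h_j\rangle=O(\sqrt\theta).\tag{2}$$

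**Step 1: the optimal value.** Let $\bar\gamma_j=a_j/2+1/(2n)$, and let $X$ have the columns $\bar\gamma_jY(j)$. By (2),
$$\langle X,Z_0\rangle=O(\sqrt{\mu\theta}),\qquad\|\Pi X\|_F^2=k\|a\|^2/4+o(k\mu).$$
Define $\bar p=-\mathcal BX/k$. The ratio $m'=\|\mathcal BX\|^2/\|\Pi X\|_F^2$ is $\chi^2_{m-1}$-distributed, so $k\|\bar p\|^2=\sigma+o(\theta)$. By Lemma 3.2, every $p$ satisfies
$$\sum_j\bar\gamma_j\|V_j(p)\|^2\ge k+2\sigma-o(\theta)-2k\langle\bar p,p\rangle+(1-o(1))k\|p\|^2\ge k+\sigma-o(\theta).$$

For the reverse bound, condition on $Y$ and $\mathcal BX$. In distribution,
$$\mathcal B^*\bar p=-(m'/k)\Pi X+\|\bar p\|\,\Pi'G',$$
where $G'$ is an independent Gaussian matrix and $\Pi'$ projects onto $\{Z_0,X\}^\perp$. Dropping $\Pi$ and $\Pi'$ changes each column by at most $O(\theta^{3/2}/k+\sqrt{\theta L/k})=o(\theta/\sqrt k)$. Therefore
$$\begin{aligned}\|V_j(\bar p)\|^2&=\big\|(1-m'\bar\gamma_j/k)Y(j)+\|\bar p\|G'(j)\big\|^2+o(\theta)\\&=k+ma_j-2m\bar\gamma_j+\sigma+o(\theta).\end{aligned}$$
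Since $2m\bar\gamma_j-ma_j=m/n=o(\theta)$, we obtain
$$\nu^2=k+\sigma+o(\theta),\qquad\max_j\|V_j(\bar p)\|^2=\nu^2+o(\theta).\tag{3}$$

**Step 2: nearly optimal points are spread out.** Suppose that $\|W\|_{1,2}\le1$ and $\langle Y,W\rangle\ge\sqrt k-\theta/\sqrt k$. By (2), all columns of $Y\pm\sqrt mZ_0$ have norm $\sqrt k+O(\theta/\sqrt k)$. Pairing these matrices with $W$ gives
$$|\langle W,Z_0\rangle|=O\big(\theta/\sqrt{km}\big)=o(\sqrt\mu).\tag{4}$$
Together with (3), this proves assertion 3.

Fix $\delta\in(0,1]$, and put $\tau=\|a\|/2+\delta\sqrt\mu$ and $t=\tau\sqrt{m/k}$. Let $\mathcal W$ consist of the matrices $W$ as above with $\|W\|_F\ge\tau$. We apply (F2) conditionally on $Y$, with $\psi=\langle Y,\cdot\rangle$. For an independent Gaussian $G'$,
$$\|Y(j)+t(\Pi G')(j)\|^2=k+ma_j+m\tau^2+o(\theta).$$
By (4), $\|\Pi W\|_F=(1-o(1))\|W\|_F$ on $\mathcal W$. The expression maximized in (F2) is thus at most
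$$\sqrt k+\frac m{2\sqrt k}\Big(\tau^2+\big(\|a\|-(2-o(1))\tau\big)\|W\|_F+o(\mu)\Big).$$
The coefficient of $\|W\|_F$ is eventually negative, so we may replace $\|W\|_F$ by $\tau$. The result is $\sqrt k+(\sigma-\delta^2\theta+o(\theta))/(2\sqrt k)$. Comparing with (3), every $W$ which is feasible in (1) obeys
$$\langle Y,W\rangle\ge\nu-\frac{\delta^2\theta}{4\sqrt k}\quad\Longrightarrow\quad\|W\|_F\le\frac{\|a\|}2+\delta\sqrt\mu.\tag{5}$$

In particular, $\|\gamma\|\le\|a\|/2+o(\sqrt\mu)$. Lemmas 2.1 and 3.2 now give
$$(1-o(1))\,k\|p-\hat p\|^2\le\sum_j\gamma_j\big(\|V_j(p)\|^2-\nu^2\big)\quad\text{for all }p.\tag{6}$$
Taking $p=\bar p$ yields $k\|\bar p-\hat p\|^2=o(\theta)$, and hence $k\|\hat p\|^2=\sigma+o(\theta)$.

**Step 3: deleting a column.** Fix $i$, and put $u=B_ih_i$. Let $p^1$ be the least-norm minimizer of $F_1(p)=\max_{j\ne i}\|V_j(p)\|$. The restriction of $B_i$ to $h_i^\perp$ is Gaussian and independent of $(Y,p^1)$.

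The vector $u$ need not be independent of $p^1$, because $\mathcal BZ_0=0$. To handle it, regress the other blocks on $u$:
$$B_j=B_j^0-\frac{z_iz_j}{1-a_i}\,uh_j^*\qquad(j\ne i),$$
where $(B_j^0)_{j\ne i}$ is independent of $u$. Let $p^0$ be the least-norm minimizer of $F_0(p)=\max_{j\ne i}\|Y(j)+(B_j^0)^*p\|$. Then $p^0$ is independent of $u$, and
$$|F_1(p)-F_0(p)|\le2\mu|\langle u,p\rangle|.\tag{7}$$

Let $x$ be the component of $B_i^*p^1$ orthogonal to $h_i$. These independence properties and a union bound give, for all $i$,
$$\begin{gathered}\|B_i\|\le3\sqrt m,\qquad\|B_iY(i)\|^2\le(1+o(1))mk,\qquad|\langle u,p^0\rangle|\le C\sqrt L\|p^0\|,\\ \|x\|^2=(1+o(1))k\|p^1\|^2,\qquad|\langle Y(i),x\rangle|\le C\sqrt{kL}\,\|p^1\|.\end{gathered}\tag{8}$$
The remaining argument is deterministic. We may assume $\gamma_i\le\mu$, since otherwise assertion 1 holds for $i$.

Let $p\in\{p^0,p^1\}$ and $d=\|p-\hat p\|$. We claim that
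$$F_1(p)\le\nu+C\mu\big(\sqrt{L\theta/k}+\sqrt m\,d\big).$$
For $p^1$ this follows from $F_1(p^1)\le F_1(\hat p)\le\nu$. For $p^0$, use $F_0(p^0)\le F_0(\hat p)$, apply (7) at both points, and use (8) with $\|\hat p\|=O(\sqrt{\theta/k})$.

We also have $\|V_i(p)\|\le\nu+3\sqrt m\,d$. Inserting both bounds in (6) gives
$$kd^2\le C\mu\sqrt{L\theta}+C\mu\sqrt{mk}\,d+o(k)\,d^2 .$$
Since $\sqrt{L\theta}\le m\mu$, it follows that $d=O(\mu\sqrt{m/k})$ for both points. Consequently $k\|p^1\|^2=\sigma+o(\theta)$, and
$$|\langle u,p^1\rangle|\le|\langle u,p^0\rangle|+3\sqrt m\|p^1-p^0\|=O\big(\sqrt{L\theta/k}+\theta/\sqrt k\big)=o(\sqrt\theta).$$
Now $V_i(p^1)=Y(i)+x+\langle u,p^1\rangle h_i$. From (2), (3) and (8) we conclude
$$\Delta:=\|V_i(p^1)\|^2-\nu^2=ma_i+o(\theta),\qquad\|B_iV_i(p^1)\|^2\le(1+o(1))mk.\tag{9}$$

**Step 4: restoring the column.** If $\Delta\le0$, then $a_i=o(\mu)$ and assertion 1 is trivial. Assume $\Delta>0$, and put $\nu_1=F_1(p^1)$ and $d=\|p^1-\hat p\|$. By (6),
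$$(1-o(1))kd^2\le(1-\gamma_i)(\nu_1^2-\nu^2)+\gamma_i\Delta.\tag{10}$$
In particular $\nu_1^2\ge\nu^2-o(\theta)$.

By duality, $\nu_1$ is the value of (1) under the additional constraint $W(i)=0$. By (5), a maximizer of that problem has Frobenius norm at most $2\sqrt\mu$. Apply Lemmas 2.1 and 3.2 to it at the point $\hat p$. This gives $\nu^2-\nu_1^2\ge(1-o(1))kd^2$, so (10) improves to
$$(2-o(1))kd^2\le\gamma_i\Delta.$$
On the other hand, convexity yields
$$\Delta\le\|V_i(p^1)\|^2-\|V_i(\hat p)\|^2\le2\|B_iV_i(p^1)\|\,d.$$
With (9), we get $\Delta^2\le(4+o(1))mkd^2\le(2+o(1))m\gamma_i\Delta$. Hence $\gamma_i\ge a_i/2-o(\mu)$, which is assertion 1.

Since $\sum_ia_i=1$, this implies $\langle\gamma,a\rangle\ge\|a\|^2/2-o(\mu)$. Together with $\|\gamma\|^2\le\|a\|^2/4+o(\mu)$, it gives assertion 2. ∎

**Remark 3.3.** For balanced signals, $\mu\asymp\|a\|^2\asymp1/s$. The theorem then says that almost all Frobenius energy of $\widehat Z$ lies on the true support, but only about half of its $\ell_{1,2}$-norm does. Moreover, $\widehat Z$ is almost orthogonal to $Z_0$.

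### 3.1 Exact Recovery by NAST

Call $Z_0$ *$\kappa$-balanced* if the squared norms of its non-zero columns differ by a factor of at most $\kappa$. We use NAST in the following form.

1. Solve $\mathcal P_{1,2}$.
2. Let $\widehat S$ index the $2s$ largest columns of the solution.
3. Minimize $\|Z\|_*$ subject to $\mathcal A(Z)=b$ and $\operatorname{supp}Z\subseteq\widehat S$.

In [10], $\widehat S$ is enlarged until it carries a prescribed fraction of the $\ell_{1,2}$-norm. With the fraction $1/3$, no enlargement takes place on the event considered below.

**Theorem 3.4.** *For all $\kappa\ge1$ and $\epsilon>0$ there is $C=C(\kappa,\epsilon)$ with the following property. Let $Z_0$ be $\kappa$-balanced, with exactly $s\le n/C$ non-zero columns and rank at most $r$. If $\mathcal A$ is Gaussian and*
$$C\big(r(k+s)+s\sqrt{k\log n}\big)\le m\le sk/C,$$
*then NAST returns $Z_0$ with probability at least $1-\epsilon$.*

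*Proof.* Normalize $Z_0$, and let $S$ be its support. Then $1/s\le\mu\le\kappa/s$, and $a_i\ge\mu/\kappa$ on $S$. Apply Theorem 3.1 with $\epsilon'=\min\{\epsilon/2,1/(16\kappa^2)\}$. By assertion 1, $\gamma_i\ge\mu/(4\kappa)$ on $S$. By assertion 2, at most $16\kappa^2\epsilon'/\mu\le s$ indices outside $S$ reach this level. Thus $S\subseteq\widehat S$.

For each fixed $T\supseteq S$ with $|T|=2s$, nuclear norm minimization on $T$ fails with probability at most $e^{-(m-1)/8}$, by (F3). There are at most $n^s$ such sets. The hypotheses force $k\ge\log n$, so $m\ge Cs\log n$. A union bound finishes the proof. ∎

Whenever this range of $m$ is non-empty, larger sample sizes can be handled by discarding measurements. For $r\ge\sqrt{k\log n}$, its lower end has the order of the number of degrees of freedom.

### 3.2 A Lower Bound for Single Semidefinite Programs

Let $1\le r\le\min(k,s)$. Choose $S\subseteq[n]$ uniformly among the sets of $s$ elements. Let $\Gamma\in\mathbb R^{r,n}$ have independent uniform unit columns $v_i$ for $i\in S$, and zero columns elsewhere. With an independent Gaussian $U\in\mathbb R^{k,r}$, put
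$$Z_0=U\Gamma/\|U\Gamma\|_F.\tag{11}$$

**Theorem 3.5.** *Let $n\ge s^2$ and $\eta\in(0,1)$. Let $Z_0$ be as in (11), and let $\mathcal A$ be Gaussian and independent of it. If a deterministic regularizer $f$ of size at most $D$ satisfies $\mathbb P(\|Z_f-Z_0\|_F\le1-\eta)\ge\eta$, then*
$$m\ge c\,\eta^8\,\frac{s\sqrt{rk}}{\log^7(2Dkn)} .$$

The zero estimate has error $1$, so the theorem excludes even a fixed improvement on it. The proof has three ingredients. The first is proved in the Appendix. Norms $\|\cdot\|_{L^p}$ refer to the standard Gaussian measure.

**Proposition 3.6.** *Let $K$ be a non-empty compact convex subset of the unit ball of $\mathbb R^d$, of size at most $D$. Put $\Lambda=\log(2Dd)$. There is a polynomial $q$ of degree at most $C\Lambda^3$ such that $q\ge\phi_K$ everywhere and $\|q\|_{L^2}\le C\Lambda(w(K)+1)$.*

The second ingredient extracts a set of small width from $f$.

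**Lemma 3.7.** *Under the hypotheses of Theorem 3.5, there is a compact convex subset $K\ni0$ of the unit ball, of size at most $D+kn+3$, with*
$$w(K)\le C\sqrt m/\eta,\qquad\mathbb P\big(\phi_K(Z_0)\ge\eta/2\big)\ge\eta/2 .$$

*Proof.* Let $E$ be the event $\|Z_f-Z_0\|_F\le1-\eta$. On $E$ we have $\|Z_f\|_F\le2$ and $\langle Z_f,Z_0\rangle\ge\eta$. Put $K_{t,u}=\{Z:f(Z)\le t,\ \|Z\|_F\le u\}$. Let $t_0$ be the minimum of $f$ on the ball of radius $2$. Let $u_0$ be minimal with $K_{t_0,u_0}\neq\emptyset$, so that this set is a point.

First increase $u$ from $u_0$ to $2$, and then $t$ from $t_0$ to infinity. On each part of this path, the width is concave and non-decreasing. It is right-continuous by compactness, and hence continuous. Put $w_0=C_0\sqrt m/\eta$. We claim that some set $K'$ on the path has $w(K')\le w_0$ and $\mathbb P(E,\ Z_f\in K')\ge\eta/2$.

If the width never reaches $w_0$, take $t$ large. Otherwise take $K'=K_{t,u}$ of width $w_0$. For $C_0$ large, (F4) and Markov's inequality show that, with probability at least $1-\eta/2$, all unit vectors $p$ satisfy $\phi_{K'}(\mathcal A^*p)\ge\|b\|$. By separation, some $Z'\in K'$ then has $\mathcal A(Z')=b$, and so $f(Z_f)\le t$.

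Suppose that $E$ holds as well. If $u=2$, then $Z_f\in K'$. If $u<2$, then $t=t_0$, so $Z'$ also solves $\mathcal P_f$. Hence $\|Z_f\|_F\le\|Z'\|_F\le u$, and again $Z_f\in K'$. This proves the claim.

Take $K=\frac12\operatorname{conv}(K'\cup\{0\})$, whose width is at most $(w_0+2)/2$. To represent the convex hull, multiply the constant terms in a representation of $K'$ by a new variable in $[0,1]$. When this variable vanishes, only the point $0$ results, because $K'$ is bounded. ∎

The third ingredient hides the signal. Column norms reveal the support, so we reduce the noise on $S$ until every column is again standard Gaussian. Fix an integer $J\ge1$ and put $\beta=\sqrt{r/k}\,J^{-3/2}$. With an independent Gaussian $G$, define
$$\widetilde Y=\sqrt\beta\,U\Gamma+\sqrt{1-\beta}\,G_S+G_{S^c}.$$

**Lemma 3.8.** *If $n\ge s^2$, then $\mathbb Eq(\widetilde Y)\le\sqrt2\,\|q\|_{L^2}$ for every polynomial $q$ of degree at most $J$.*

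*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials. By Cauchy–Schwarz, it suffices to show $\sum_{|\alpha|\le J}(\mathbb EH_\alpha(\widetilde Y))^2\le2$.

Given $\Gamma$, the rows of $\widetilde Y$ are independent with law $N(0,I+\Sigma)$. Here $\Sigma=\beta(\Gamma^*\Gamma-I_S)$, and $I_S$ is the coordinate projection. Thus $\Sigma$ has zero diagonal.

Put $c_\alpha(\Sigma)=\mathbb E[H_\alpha(\widetilde Y)\mid\Gamma]$. The Hermite generating function shows that $c_\alpha$ vanishes for odd $|\alpha|$, and is otherwise a homogeneous polynomial of degree $|\alpha|/2$. For small $\Sigma,\Sigma'$, Gaussian integration shows that the two likelihood ratios have inner product $\det(I-\Sigma\Sigma')^{-k/2}$. Comparing homogeneous parts gives
$$\sum_{|\alpha|=2j}(\mathbb EH_\alpha(\widetilde Y))^2=\mathbb E\,[t^j]\det(I-t\Sigma\Sigma')^{-k/2},\tag{12}$$
where $\Sigma'$ is an independent copy of $\Sigma$ and $[t^j]$ extracts a Taylor coefficient.

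Let $T=S\cap S'$ and $y=\|\Sigma_{T\times T}\|_F\|\Sigma'_{T\times T}\|_F$. Only indices in $T$ contribute to $\operatorname{tr}(\Sigma\Sigma')^l$, so this trace has modulus at most $y^l$. Since
$$\det(I-t\Sigma\Sigma')^{-k/2}=\exp\Big(\frac k2\sum_{l\ge1}\frac{t^l}l\operatorname{tr}(\Sigma\Sigma')^l\Big),$$
the coefficient in (12) is at most $[t^j](1-ty)^{-k/2}\le(ky)^j$.

Independent uniform unit vectors in $\mathbb R^r$ satisfy $\mathbb E\langle v,v'\rangle^{2j}\le(2j-1)!!/r^j\le(j/r)^j$. Cauchy–Schwarz and Jensen's inequality therefore give
$$\mathbb E[y^j\mid S,S']\le\beta^{2j}|T|^{2j}(j/r)^j.$$
The $l$-th factorial moment of $|T|$ is at most $(s^2/n)^l\le1$. Hence $\mathbb E|T|^{2j}$ is at most the number of partitions of $2j$ points, which is at most $(2j)^{2j}$. For $1\le j\le J/2$, the quantity (12) is thus at most $(4j^3k\beta^2/r)^j\le2^{-j}$. The term $j=0$ equals one. ∎

*Proof of Theorem 3.5.* Take $K$ from Lemma 3.7, and note that $\phi_K\ge0$. Take $q$ from Proposition 3.6. It has degree at most $J\le C\Lambda^3$, where $\Lambda=\log(2Dkn)$.

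Given $\Gamma$, the variable $\xi=\|U\Gamma\|_F^2/(sk)$ is a convex combination of independent $\chi_1^2$ variables. Hence $\mathbb Ee^{-t\xi}\le(1+2t)^{-1/2}$, and so $\mathbb P(\xi\le u)\le\sqrt{eu}$. It follows that $\|U\Gamma\|_F\ge c\eta\sqrt{sk}$ with probability at least $1-\eta/4$. By Jensen's inequality in $G$,
$$c\eta^3\sqrt{\beta sk}\le\mathbb E\phi_K(\sqrt\beta\,U\Gamma)\le\mathbb E\phi_K(\widetilde Y)\le\mathbb Eq(\widetilde Y)\le C\Lambda\sqrt m/\eta .$$
Thus $m\ge c\eta^8s\sqrt{rk}/(\Lambda^2J^{3/2})$, which implies the claim. ∎

### 3.3 A Norm Which Attains the Bound

For $0<\varepsilon\le1$, let $\mathcal V_\varepsilon$ be the set of all $V\in\mathbb R^{k,n}$ such that $V^*V\preceq M$ for some symmetric $M$ with
$$M_{ii}\le1,\qquad|M_{ij}|\le\varepsilon\quad(i\ne j).\tag{13}$$
Put $\|Z\|_{(\varepsilon)}=\max_{V\in\mathcal V_\varepsilon}\langle V,Z\rangle$. The pair $(V,M)=(0,I/2)$ is strictly feasible, so semidefinite duality gives
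$$\|Z\|_{(\varepsilon)}=\min\Big\{\tfrac12\Big(\operatorname{tr}P+\operatorname{tr}Q+\varepsilon\sum_{i\ne j}|Q_{ij}|\Big):\begin{pmatrix}P&Z\\Z^*&Q\end{pmatrix}\succeq0\Big\}.$$
This is the relaxation of [1]. Set $\ell=\sqrt{2\log(16n^2)}$, $\tau=\sqrt k+\ell$, $\varepsilon=\ell/\tau$ and $\rho=\sqrt k+\sqrt s+2$. The norm
$$f_0(Z)=\tau\|Z\|_{(\varepsilon)}+\rho\|Z\|_*$$
has size $O(k+n^2)$.

**Theorem 3.9.** *Let $Z_0$ be any matrix with at most $s$ non-zero columns and rank at most $r$, where $1\le r\le\min(k,s)$. If $\mathcal A$ is Gaussian and*
$$m\ge C\big(rk+s\sqrt{rk\log(2n)}+s\sqrt r\log(2n)\big),$$
*then $Z_0$ is the unique solution of $\mathcal P_{f_0}$ with probability at least $1-e^{-(m-1)/8}$.*

*Proof.* We may assume $Z_0\ne0$. Let $S$ be its support, and let $V_0\in\mathcal V_\varepsilon$ maximize $\langle\cdot,Z_0\rangle$, with witness $M_0$. We may delete the columns of $V_0$ outside $S$ and project the others onto $\operatorname{ran}Z_0$. The projection $R$ onto the row space of $V_0$ then has rank at most $r$ and is supported on $S\times S$. Hence
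$$\|V_0\|_F^2\le\operatorname{tr}(M_0R)\le r+\varepsilon\sum_{i,j}|R_{ij}|\le r+\varepsilon s\sqrt r.$$

Let $U_0$ and $W_0$ contain the left and right singular vectors of $Z_0$ for its non-zero singular values. For $G$ Gaussian, put $\widetilde G=(I-U_0U_0^*)G_S(I-W_0W_0^*)$. With probability at least $1-\frac1{16}-\frac18-e^{-2}-\frac19>\frac12$, all of the following hold:

- $\|G(j)\|\le\tau$ for all $j$;
- for $j\notin S$ and $i\ne j$, we have $|\langle V_0(i),G(j)\rangle|\le\ell$ if $i\in S$, and $|\langle G(i),G(j)\rangle|\le\ell\|G(i)\|$ if $i\notin S$;
- $\|G_S\|\le\rho$;
- $\|G_S-\widetilde G\|_F^2\le9r(k+s)$.

On this event, put $V=V_0+G_{S^c}/\tau$. Let $M$ agree with $M_0$ on $S\times S$ and with $V^*V$ elsewhere. Then $M\succeq V^*V$, and the first two items give (13). Since $\langle V,Z_0\rangle=\|Z_0\|_{(\varepsilon)}$, the matrix $V$ is a subgradient of $\|\cdot\|_{(\varepsilon)}$ at $Z_0$.

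By the third item, $U_0W_0^*+\widetilde G/\rho$ is a subgradient of the nuclear norm. Consequently
$$\operatorname{dist}(G,\partial f_0(Z_0))\le3\sqrt{r(k+s)}+\sqrt{\tau^2r+\tau\ell s\sqrt r}+\rho\sqrt r.$$
The distance is $1$-Lipschitz in $G$, so its mean exceeds its median by at most one. Now apply (F3). ∎

For $s\ge\sqrt{rk}$ we have $rk\le s\sqrt{rk}$. If also $n\ge s^2$, Theorems 3.5 and 3.9 therefore match up to logarithms for programs of polynomial size.

### 3.4 The Separation

**Corollary 3.10.** *Let $s=k$, $n=k^2$ and $r=\lceil\sqrt{k\log k}\rceil$. Let $Z_0$ be as in (11), and let the measurements be Gaussian. For sufficiently large $k$:*

1. *NAST recovers $Z_0$ with probability at least $0.99$ from $\lceil Crk\rceil=k^{3/2+o(1)}$ measurements.*
2. *For fixed $\alpha>0$, a deterministic regularizer of size at most $\exp(k^\alpha)$ needs $m\ge ck^{7/4-7\alpha}$ to achieve $\|Z_f-Z_0\|_F\le0.99$ with probability $0.01$.*
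3. *The norm $f_0$ recovers $Z_0$ with probability at least $0.99$ from $k^{7/4+o(1)}$ measurements.*

*Proof.* Each $\|Uv_i\|^2$ is $\chi_k^2$-distributed, so $Z_0$ is $2$-balanced with probability tending to one. Apply Theorems 3.4, 3.5 and 3.9. ∎

In this setting the gap is polynomial for every $\alpha<1/28$.

## References

[1] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[2] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[3] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.

[4] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

[5] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

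[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[7] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024.

[8] H. Eisenmann, F. Krahmer, M. Pfeffer, A. Uschmajew. Riemannian thresholding methods for row-sparse and low-rank matrix recovery. arXiv:2103.02356.

[9] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[10] A. Flinth. Soft recovery through $\ell_{1,2}$ minimization with applications in recovery of simultaneously sparse and low-rank matrices. arXiv:1609.02302.

[11] A. Flinth. Soft recovery with general atomic norms. arXiv:1705.04179.

[12] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[13] I. Johnstone, A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 2009.

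[14] M. Kliesch, S. Szarek, P. Jung. Simultaneous structures in convex signal recovery – revisiting the convex combination of norms. arXiv:1904.07893.

[15] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[16] C. Kümmerle, J. Maly. Recovering simultaneously structured data via non-convex iteratively reweighted least squares. arXiv:2306.04961.

[17] K. Lee, Y. Wu, Y. Bresler. Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. arXiv:1312.0525.

[18] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.

[19] A. McRae, J. Romberg, M. Davenport. Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer. arXiv:2111.04652.

[20] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

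[21] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

[22] L. Ramesh, C. Murthy, H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Trans. Inf. Theory*, 2021.

[23] E. Richard, G. Obozinski, J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

[24] D. Song, P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

[25] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[27] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

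## A Appendix

We prove Proposition 3.6. Let $P_tF(x)=\mathbb EF(e^{-t}x+\sqrt{1-e^{-2t}}\,g)$ be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component of degree $j$ by $e^{-tj}$ and preserves pointwise positive semidefiniteness. We write $F^{\le J}$ for the Hermite truncation of $F$.

By Nelson's theorem [20], $P_t$ is a contraction from $L^p$ to $L^{p'}$ whenever $1<p\le p'$ and $p'-1\le e^{2t}(p-1)$. Since $\|P_tF\|_F\le P_t\|F\|_F$, the same holds for matrix-valued functions with the Frobenius norm.

**Lemma A.1.** *Let $0<\xi<1$ and $N=\lceil\log_2(4D/\xi^2)\rceil$. There are $J\le CN^3$ and $T\ge1$, with $e^T\le CN$, such that the following holds. For every measurable $D\times D$ matrix function $A$ on $\mathbb R^d$ with $0\preceq A\preceq I$, there is a pointwise positive semidefinite matrix polynomial $\Theta$ of degree at most $J$ with*
$$\|(P_TA)^{\le J}-\Theta\|_{L^4}\le\xi .$$

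*Proof.* Put $\delta=1/(2N^2)$. We first split off one square. Suppose that $0\preceq F\preceq I$ and $\mathfrak m=\mathbb E\operatorname{tr}F>\xi^2/4$. Let $F_i=P_{i\delta}F$ and $\mathcal H_i=\mathbb E\operatorname{tr}(F_i\log F_i)$. By Jensen's inequality,
$$0\ge\mathcal H_i\ge\mathfrak m\log(\mathfrak m/D)\ge-\mathfrak mN.$$
Hence $\mathcal H_i-\mathcal H_{i+1}\le\mathfrak m/2$ for some $i<2N$.

Positive semidefinite matrices with $\operatorname{ran}X\subseteq\operatorname{ran}X'$ satisfy
$$\|X^{1/2}-X'^{1/2}\|_F^2\le\operatorname{tr}(X\log X-X\log X'-X+X').$$
Indeed, expanding in eigenbases of the two matrices reduces this to the scalar case, which follows from $\log y\le y-1$. Apply it to $X=F_i(g')$ and $X'=F_{i+1}(g)=\mathbb E[X\mid g]$, where $g,g'$ are $e^{-\delta}$-correlated Gaussians. The range condition holds almost surely.

Put $\Psi=F_i^{1/2}$. Conditional expectation minimizes the mean square error, so
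$$\mathbb E\|\Psi(g')-P_\delta\Psi(g)\|_F^2\le\mathbb E\|X^{1/2}-X'^{1/2}\|_F^2\le\mathcal H_i-\mathcal H_{i+1}\le\mathfrak m/2 .$$
The function $F'=F_{i+1}-(P_\delta\Psi)^2$ is the conditional expectation of $(\Psi(g')-P_\delta\Psi(g))^2$ given $g$. Therefore $0\preceq F'\preceq I$ and $\mathbb E\operatorname{tr}F'\le\mathfrak m/2$.

Start with $F=A$ and repeat this construction with $F'$ in place of $F$. After at most $N$ rounds, the expected trace is at most $\xi^2/4$. The total time used is at most $2N^2\delta=1$. Hence
$$P_1A=\sum_jP_{t_j}(\Phi_j^2)+R,\qquad\Phi_j=P_\delta\Psi_j,$$
with at most $N$ summands, $t_j\ge0$, $0\preceq\Psi_j\preceq I$ and $\|R\|_{L^2}\le\xi/2$.

Use half of the time $\delta$ to damp high degrees and the other half for Nelson's theorem. This gives
$$\|\Phi_j-\Phi_j^{\le J_0}\|_{L^{2+\delta}}\le\sqrt D\,e^{-\delta J_0/2}.$$
Put $\Theta_0=\sum_jP_{t_j}\big((\Phi_j^{\le J_0})^2\big)$. It is positive semidefinite and has degree at most $J=2J_0$. By Hölder's inequality,
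$$\|P_1A-\Theta_0\|_{L^{1+\delta/2}}\le3NDe^{-\delta J_0/2}+\xi/2\le\xi$$
for a suitable $J_0\le CN^3$.

Choose $u,v$ with $e^{-2u}=\delta/2$ and $e^{-2v}=1/3$. The map $F\mapsto P_v\big((P_uF)^{\le J}\big)$ is a contraction from $L^{1+\delta/2}$ to $L^4$. The lemma follows with $T=1+u+v$ and $\Theta=P_{u+v}\Theta_0$. ∎

*Proof of Proposition 3.6.* Polynomials of bounded degree and bounded $L^2$-norm form a compact set. It therefore suffices to fix finitely many $y_j\in K$ and find $q$, with the stated bounds, such that $q(x)\ge\langle x,y_j\rangle$ for all $x$ and $j$.

**Factorization** (compare [3, 12]). Restrict a representation of $K$ to the affine hull of its feasible set. Compress its matrices to the joint range of the feasible ones. The representation is then strictly feasible. Semidefinite duality provides, for each $x$, a matrix $A(x)\succeq0$ with
$$\phi_K(x)-\langle x,y_j\rangle=\operatorname{tr}(A(x)M_j)\quad\text{for all }j,\tag{14}$$
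where $M_j\succeq0$ is the constraint matrix at a preimage of $y_j$.

Compress further to the joint range of the $M_j$. Let $M_*$ maximize the determinant on their convex hull. After a congruence, $M_*=I$, and first-order optimality gives $\operatorname{tr}M_j\le D$. Averaging (14) with the weights defining $M_*$ gives $\operatorname{tr}A(x)\le2\|x\|$. Choosing the admissible $A(x)$ of least Frobenius norm makes $A$ measurable. We pad all matrices with zeros to size $D$. If a compression leaves dimension zero, (14) holds with $A=0$ and $M_j=0$.

**Approximation.** Put $\varrho=8dD$ and $\xi=1/(4\varrho D)$. Apply Lemma A.1 to $A\mathbf 1_{\|x\|\le\varrho}/(2\varrho)$. Here $N\le C\Lambda$. The map $QF=(P_TF)^{\le J}$ is a contraction from $L^2$ to $L^4$, and $\|A\mathbf 1_{\|x\|>\varrho}\|_{L^2}\le4d/\varrho$. Thus the matrix polynomial $E=QA-2\varrho\Theta$ satisfies
$$\|E\|_{L^4}\le2\varrho\xi+4d/\varrho=1/D.$$
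Apply $Q$ to (14). Since $\operatorname{tr}(\Theta(x)M_j)\ge0$, we obtain for every $x$
$$e^{-T}\langle x,y_j\rangle\le Q\phi_K(x)+D\|E(x)\|_F\le Q\phi_K(x)+1+D^2\|E(x)\|_F^2 .$$
Let $q$ be $e^T$ times the right-hand side. Its degree is at most $2J\le C\Lambda^3$. Since $\phi_K$ is $1$-Lipschitz, $\|\phi_K\|_{L^2}\le w(K)+1$. Hence $\|q\|_{L^2}\le e^T(w(K)+3)\le C\Lambda(w(K)+1)$. ∎
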